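# Scale Inflation in Quantization: A Tight Worst-Case Error Floor for Non-Constant Periodic Surrogate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization scales are often learned by rounding in the forward pass and substituting a surrogate derivative in the backward pass. The ZOE-Grad framework derives such surrogates from zeroth-order perturbations and favors boundary-aware ones over the straight-through estimator (STE). We determine the worst-case cost of this choice. Consider an $N$-bit least-squares layer of arbitrary width, with weights in $[-1,1]$, one shared scale, and a Hessian within $\theta<1$ of the identity. The scale takes small gradient steps, starting at its no-clipping value and never going below it. With STE the worst-case loss is $\Theta(4^{-N})$. With every non-constant ZOE-Grad surrogate it is $\Theta(4^{-N}+\theta^2)$, with constants depending only on the surrogate. When $2^N\theta$ is large, training inflates the scale until only $\log_2(1/\theta)+O(1)$ bits are used. A single layer of width $O(N^3/\theta^2)$ has this effect on all single-boundary surrogates that are uniformly bounded and uniformly non-constant, from every initialization. We also give an explicit eight-bit example in which training multiplies the loss by more than ten.

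## 1 Introduction

The accuracy of a quantized network depends strongly on its scales, and many methods learn them by gradient descent [3, 4, 5]. Since rounding has no useful derivative, the backward pass needs a substitute. STE [2] uses the constant one, while other surrogates concentrate the derivative near the rounding boundaries [8, 9].

Wang et al. [1] unify these choices in ZOE-Grad. They identify surrogates with expected zeroth-order estimators, obtain STE from a Rademacher perturbation, and report better accuracy with continuous perturbations. For scale learning, they prove convergence up to an error floor, assuming bounded gradient bias and a Polyak–Łojasiewicz (PL) inequality. They leave the choice of perturbation open. How small can the floor be made? In particular, can a good perturbation make it vanish as the bit-width grows, as the rounding error itself does?

We show that, in the worst case, only the perturbations that reproduce STE can do so. The obstruction comes from pairs of weights in a ratio close to $3:1$ that multiply weakly correlated inputs. The rounding error of each weight then resonates with the surrogate derivative of the other. This produces a drift of the scale that does not average out, and we arrange for it to point toward coarser grids at every fine resolution.

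Our contributions are the following.

- **A tight error floor.** On least-squares layers with Hessian within $\theta$ of the identity, small-step projected descent on one scale has worst-case loss $\Theta(4^{-N}+\theta^2)$ for every non-constant admissible surrogate, and $\Theta(4^{-N})$ for STE (Theorem 5.1). The admissible class contains all ZOE-Grad surrogates.
- **A lower bound that survives surrogate selection.** One instance works for all uniformly bounded, uniformly non-constant single-boundary surrogates, even if they change at every step (Theorem 4.2, Corollary 4.3). The floor also occurs for i.i.d. uniform or truncated Gaussian weights, with a Hessian chosen after the weights (Corollary 4.4).
- **Consequences for convergence theory.** For single-boundary perturbations with a density, the global smoothness and PL assumptions of [1] force the smoothed objective to be constant (Proposition 5.3). For convex losses, projected STE has a guarantee that needs neither PL nor a bias bound (Proposition 5.2).

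## 2 Related Work

### 2.1 Learning Quantization Scales

LSQ [3] and TQT [4] derive the scale gradient from STE, and OmniQuant [5] learns clipping parameters from a reconstruction loss. Amboage et al. [6] minimize the per-channel reconstruction loss in polynomial time. Our lower bound therefore concerns the gradient method, on a problem that is computationally easy. Von Berg et al. [7] show that, for Gaussian weights and a fixed Hessian of large effective rank, the loss converges to a function of the scale with a unique minimizer. Their result describes loss values and does not cover the backward signal.

### 2.2 Surrogate Gradients

DSQ [8] and HTGE [9] use hyperbolic tangents. Mukhoty et al. [10] relate surrogates to zeroth-order estimators for a single threshold, and [1] develops this relation for rounding. Known failure modes include instability near minima with quantized activations [12], oscillation of latent weights [13], and unbounded variance of sharp surrogates [14]. General analyses of biased gradient descent [15] take a bound on the bias as an input.

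The closest comparison between surrogates is due to Schoenbauer et al. [11]. For latent weights on a fixed grid, they show that positive, Lipschitz, periodic surrogates are approximately equivalent to STE at small learning rates, after adjusting the initialization and learning rate. Our lower bound includes such surrogates, for example $1-\frac12\cos 2\pi u$, so the equivalence does not extend to scales. We know of no earlier lower bound for scale learning that covers every non-constant surrogate.

## 3 Preliminary

### 3.1 Problem Formulation

Let $N\ge2$ and $Q=2^{N-1}-1$. Define

$$r(u)=\lfloor u+\tfrac12\rfloor,\qquad e(u)=r(u)-u,\qquad q(u)=\operatorname{clamp}(r(u),-Q-1,Q).$$

Scalar functions act entrywise on vectors. As in [1], the weights $w\in\mathbb R^n$ are fixed and the scale $s>0$ is the variable. The quantized weights are $\hat w(s)=s\,q(w/s)$. We use the normalized inner product $\langle a,b\rangle=\frac1n\sum_i a_ib_i$ and its norm.

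For $0\le\theta<1$, a **$\theta$-instance** is a pair $(w,H)$, of any dimension $n$, with $\max_i|w_i|\le1$, $H$ symmetric, and $\|H-I\|_{\rm op}\le\theta$. Its objective is

$$\mathcal L(s)=\tfrac12\big\langle H(\hat w(s)-w),\,\hat w(s)-w\big\rangle .$$

This is the reconstruction loss of one output channel whose inputs have second-moment matrix $H$. No weight is clipped when $s\ge1/Q$, and $\mathcal L(1/Q)\le 1/(4Q^2)$.

### 3.2 Admissible Surrogates

A function $g\ge0$ is **admissible** if it is even, 1-periodic, of bounded variation on a period, and has mean $\bar g\le1$. It is **peaked** if it is also nondecreasing on $[0,\frac12]$. "Non-constant" means not constant almost everywhere. Throughout, $\Lambda\ge2$ denotes an upper bound on $g$.

For a symmetric perturbation $|z|\le C$ and a radius $\delta$, the normalized ZOE-Grad surrogate is

$$g(u)=\sum_{b\in\mathbb Z+1/2}\frac{\mathbb E\big[|z|\,\mathbf 1\{\delta|z|>|u-b|\}\big]}{2\delta\,\mathbb E z^2}. \tag{1}$$

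It is admissible with mean one, and it is peaked under the single-boundary condition $2\delta C\le1$. HTGE is also peaked. STE is $g\equiv1$.

### 3.3 Scale Descent

With rounding in the forward pass and $g$ in the backward pass, the chain rule gives

$$G_g(s)=\big\langle H(\hat w(s)-w),\,j(w/s)\big\rangle,\qquad 
j(u)=\begin{cases}r(u)-u\,g(u),&q(u)=r(u),\\ q(u),&\text{otherwise.}\end{cases}$$

Since $r(u)/u\in[0,2]$, we have $|j(u)|\le\Lambda|u|$, and therefore

$$|G_g(s)|\le\Lambda\qquad(s\ge1/Q). \tag{2}$$

We study the iteration

$$s_0=1/Q,\qquad s_{k+1}=\max\{1/Q,\ s_k-\eta\,G_g(s_k)\}, \tag{3}$$

and its worst-case loss

$$\mathcal E_g(N,\theta)=\sup_{\theta\text{-instances}}\ \limsup_{\eta\to0}\ \limsup_{k\to\infty}\ \mathcal L(s_k).$$

## 4 The Lower Bound: Scale Inflation

### 4.1 Phase Response of a Surrogate

Take two weights $x$ and $3x+h$, coupled by an off-diagonal entry of $H$, and put $\varphi=h/s$. Averaged over the rapidly varying phase $v=x/s$, their leading cross term in $G_g$ is proportional to

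$$\Pi_g(\varphi)=\int_0^1\Big[3e(v)\big(1-g(3v+\varphi)\big)+e(3v+\varphi)\big(1-g(v)\big)\Big]dv .$$

**Proposition 4.1.** *Let $g$ be admissible. Put $\kappa(x)=g(x+\frac12)$ and $T\kappa(x)=\frac13\sum_{l=0}^2\kappa(\frac{x+l}3)$. Then $\Pi_g$ is odd and 1-periodic, and*

$$\Pi_g(\varphi)=\int_0^\varphi(\kappa-T\kappa)(x)\,dx. \tag{4}$$

*It vanishes identically if and only if $g$ is constant almost everywhere. If $g$ is peaked, then $\Pi_g\ge0$ on $[0,\frac12]$.*

When $\bar g=1$, $\kappa$ is the density of a random variable $\xi$ modulo one, and $T\kappa$ is the density of $3\xi$. STE has no response because the uniform density is the only density preserved by tripling.

### 4.2 From Phase Response to Scale Inflation

For $\varepsilon>0$, let $\mathcal P(\Lambda,\varepsilon)$ be the family of peaked surrogates with $g\le\Lambda$ and $\int_0^1|g-\bar g|\ge\varepsilon$.

**Theorem 4.2.** *Let $\mathcal G$ be either (a) a single non-constant admissible surrogate, or (b) the family $\mathcal P(\Lambda,\varepsilon)$. There are $c,c'>0$, depending only on $\mathcal G$, with the following property. For all $N\ge2$ and $0<\theta<1$, some $\theta$-instance satisfies, with $s_*=c\theta$,*

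$$G_g(s)\le-s\quad\text{for all }g\in\mathcal G\text{ and }0<s\le s_*, \tag{5}$$

$$\mathcal L(s)\ge c'\theta^2\quad\text{for all }s\ge s_*/2. \tag{6}$$

*The matrix $H$ has unit diagonal and at most one nonzero off-diagonal entry per row. In case (b), the width is $n=O_{\Lambda,\varepsilon}(N^3/\theta^2)$.*

Thus the backward signal asks for a coarser grid at every scale below $s_*$, including those where weights are clipped. The threshold $s_*$ does not depend on $N$.

**Corollary 4.3.** *On this instance, suppose $s_*\ge1/Q$. Start from any $s_0>0$ and let $s_{k+1}=s_k-\eta_kG_{g_k}(s_k)$, with or without the projection in (3). The surrogates $g_k\in\mathcal G$ may be chosen adaptively. If $0\le\eta_k\le s_*/(2\Lambda)$ and $\sum_k\eta_k=\infty$, then for all large $k$,*

$$s_k\ge s_*/2\qquad\text{and}\qquad \mathcal L(s_k)\ge c'\theta^2\ge 4c'\theta^2Q^2\,\mathcal L(1/Q).$$

The final integer codes have magnitude $O(1/\theta)$, so they use only $\log_2(1/\theta)+O(1)$ bits. The next result shows that the weights need not be adversarial.

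**Corollary 4.4.** *Let $g$ be admissible and non-constant. Let $w_1,w_2,\dots$ be i.i.d. with a density $p$ on $[-1,1]$ that has bounded variation and is bounded away from zero on $[0,1]$. There are $c,c'>0$, depending only on $g$ and $p$, with the following property. Fix $N$ and $\theta<1$ with $s_*=c\theta\ge1/Q$. Almost surely, for all large $n$, some $H$ depending on $w$ gives a $\theta$-instance that satisfies (6) and has $G_g(s)\le-s$ on $[1/Q,s_*]$.*

**Remark 4.5.** Wang et al. propose choosing the surrogate by pilot runs or by bilevel optimization. Corollary 4.3 shows that no such choice within $\mathcal P(\Lambda,\varepsilon)$ removes the floor. The drift comes from the mismatch between the two passes. Indeed, suppose $\bar g=1$ and the forward pass uses the smoothed rounding $\hat r(u)=\int_0^ug$. Then $e$ is replaced by $\tilde e(u)=\hat r(u)-u$. The integrand of $\Pi_g$ becomes $-\frac{d}{dv}[\tilde e(v)\tilde e(3v+\varphi)]$, whose integral is zero.

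## 5 Convergence Analysis

The lower bound has the right order in both $N$ and $\theta$.

**Theorem 5.1 (Tight error floor).** *Let $N\ge2$ and $0\le\theta<1$. Then*

$$\mathcal E_g(N,\theta)=\begin{cases}\Theta(4^{-N}),&g\equiv1,\\[2pt] \Theta(4^{-N}+\theta^2),&g\text{ admissible and non-constant,}\end{cases}$$

*with implied constants depending only on $g$.*

The STE case is easy, because its gradient is nonnegative on $[1/Q,\infty)$. The other upper bound needs a barrier argument, since $G_g$ can change sign even when $H=I$. The stability of STE also extends to convex losses and many scales.

**Proposition 5.2.** *Split $w$ into nonzero groups $w^{(i)}$ with scales $s_i$, and put $s_i^\circ=\|w^{(i)}\|_\infty/Q$. Let $\mathcal L(\mathbf s)=L(\hat w(\mathbf s))$, where $L$ is convex and differentiable with $\|\nabla L\|_1\le G_L$ at all quantized points. Run STE descent with step $\eta$, projected onto $\{\mathbf s\ge\mathbf s^\circ\}$, from any point of that set. Then*

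$$\frac1K\sum_{k<K}\mathcal L(\mathbf s_k)\le L^\circ+\frac{\|\mathbf s_0-\mathbf s^\circ\|_2^2}{2\eta K}+\frac{\eta G_L^2}{8},$$

*where $L^\circ=\max\{L(v):\|v^{(i)}-w^{(i)}\|_\infty\le s_i^\circ/2\text{ for all }i\}$ and the norms are unnormalized.*

The floor $L^\circ$ tends to the full-precision loss $L(w)$ as $N\to\infty$.

The guarantee in [1, Theorem 5.3] instead relies on the smoothed objective $\mathcal L_{\rm sm}$, obtained by replacing $r$ with $\hat r$. Its global assumptions exclude every non-constant $\mathcal L_{\rm sm}$ for the Uniform and Normal surrogates used there.

**Proposition 5.3.** *Let $g$ be given by (1), where $z$ has a density and $2\delta C\le1$, and let $L$ be continuous. If $\mathcal L_{\rm sm}$ is $M$-smooth and satisfies a PL inequality on $(0,\infty)^d$, then it is constant there.*

One could try to repair that guarantee by localizing its assumptions. By Theorem 5.1, no version that covers well-conditioned least squares of arbitrary width can have a floor tending to zero with $N$ for a non-constant admissible surrogate.

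## 6 An Explicit Eight-Bit Example

The constants in Theorem 4.2 are small, so we also give an example at a practical bit-width. It uses the Uniform surrogate of [1] at $2\delta C=1$, which is $g(u)=6u(1-u)$ on $[0,1]$.

**Proposition 6.1.** *Let $N=8$ and let $g$ be as above. Form the weights from independent pairs $(x,\,3x+\frac1{300})$, where $x$ is $0.13$ plus a sum of four independent uniform variables on $[0,0.05]$. Let $H$ be block diagonal over the pairs, with blocks $\begin{pmatrix}1&-0.8\\-0.8&1\end{pmatrix}$ of condition number 9. Almost surely, for all sufficiently large numbers of pairs,*

$$G_g(s)\le-10^{-4}\ \text{ on }\ [\tfrac1{127},\tfrac1{32}],\qquad \mathcal L(\tfrac1{32})>10\,\mathcal L(\tfrac1{127}).$$

Iteration (3) therefore moves from $1/127$ past $1/32$, giving up about two bits. With STE it stays at $1/127$.

## 7 Conclusion

For small-step projected descent on least-squares layers, every non-constant ZOE-Grad surrogate has worst-case loss of order $4^{-N}+\theta^2$, and STE has order $4^{-N}$. Under this criterion, the best perturbations at high precision are exactly those that reproduce STE. A guarantee for boundary-aware scale learning that improves indefinitely with the bit-width must restrict the instances or change the update.

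## References

[1] W. Wang, J. Zhang, Z. Wei, D. Liu, J. Li, W. Shi, and B. Gu. Rethinking gradient approximation in quantization: A zeroth-order expectation perspective. *NeurIPS*, 2026.

[2] Y. Bengio, N. Léonard, and A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.

[3] S. K. Esser et al. Learned step size quantization. arXiv:1902.08153, 2019.

[4] S. R. Jain et al. Trained quantization thresholds for accurate and efficient fixed-point inference of deep neural networks. arXiv:1903.08066, 2019.

[5] W. Shao et al. OmniQuant: Omnidirectionally calibrated quantization for large language models. *ICLR*, 2024.

[6] J. Amboage, P. Monteagudo-Lago, I. Colbert, G. Franco, and N. Fraser. Optimal post-training quantization scales and where to find them. arXiv:2606.10890, 2026.

[7] J. von Berg, M. Datres, C. Kneißl, and G. Kutyniok. Scale sensitivity in low-bit post-training quantization: Curvature of the quantization error landscape. arXiv:2609.37416, 2026.

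[8] R. Gong et al. Differentiable soft quantization: Bridging full-precision and low-bit neural networks. *ICCV*, 2019.

[9] Z. Pei, X. Yao, W. Zhao, and B. Yu. Quantization via distillation and contrastive learning. *IEEE TNNLS*, 2023.

[10] B. Mukhoty et al. Direct training of SNN using local zeroth order method. *NeurIPS*, 2023.

[11] M. Schoenbauer, D. Moro, L. Lew, and A. Howard. Custom gradient estimators are straight-through estimators in disguise. arXiv:2405.05171, 2024.

[12] P. Yin et al. Understanding straight-through estimator in training activation quantized neural nets. arXiv:1903.05662, 2019.

[13] M. Nagel, M. Fournarakis, Y. Bondarenko, and T. Blankevoort. Overcoming oscillations in quantization-aware training. *ICML*, 2022.

[14] T. Chen et al. Quantization everywhere with rotated Fourier surrogate. arXiv:2612.00568, 2026.

[15] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

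[16] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[17] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs of the Lower Bound

We write $t=1/s$ throughout, and $\{x\}$ for the fractional part of $x$.

### A.1 Proof of Proposition 4.1

Write $\Pi_g=3\psi_1+\psi_2$, where

$$\psi_1(\varphi)=\int_0^1e(v)\big(1-g(3v+\varphi)\big)dv,\qquad \psi_2(\varphi)=\int_0^1e(3v+\varphi)\big(1-g(v)\big)dv .$$

Let $\sigma(x)=e(x+\frac12)=\frac12-\{x\}$. This function is odd almost everywhere and satisfies $3T\sigma=\sigma$. The operator $T$ is the classical transfer operator of the tripling map, so $\int_0^1f_1(3x)f_2(x)\,dx=\int_0^1f_1\,Tf_2$ for periodic $f_1,f_2$.

Substitute $v=x+\frac12$. Since $e$ has mean zero and $\kappa$ is even,

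$$3\psi_1(\varphi)=-3\int_0^1\sigma(x)\kappa(3x+\varphi)\,dx=-\int_0^1\sigma(x)\kappa(x+\varphi)\,dx=\int_0^1\sigma(x+\varphi)\kappa(x)\,dx,$$

$$\psi_2(\varphi)=-\int_0^1\sigma(x+\varphi)\,T\kappa(x)\,dx .$$

For a bounded, even, periodic $f$ with mean $\bar f$, we have $\int_0^1\sigma(x+\varphi)f(x)\,dx=\int_0^\varphi(f-\bar f)$. Indeed, both sides vanish at $0$, and $\sigma'$ is the Dirac comb minus one. Both $\kappa$ and $T\kappa$ are even with mean $\bar g$. This proves (4), the oddness and periodicity of $\Pi_g$, and

$$3\psi_1(\varphi)=\int_0^\varphi(\kappa-\bar g). \tag{7}$$

If $\Pi_g\equiv0$, then $\kappa=T\kappa$, so the Fourier coefficients satisfy $\hat\kappa(l)=\hat\kappa(3l)=\hat\kappa(9l)=\cdots$. By the Riemann–Lebesgue lemma they vanish for $l\ne0$. The converse is immediate.

Finally, let $0\le\varphi\le\frac12$. Then $2\Pi_g(\varphi)$ is the integral of $\kappa$ over $[-\varphi,\varphi]$ minus its integral over $\{|x|\le\frac12:\operatorname{dist}(3x,\mathbb Z)\le\varphi\}$. Both sets have measure $2\varphi$. If $g$ is peaked, the first set maximizes the integral among sets of that measure. ∎

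### A.2 Auxiliary Lemmas

The first lemma chooses offsets whose average response has one sign at all fine scales.

**Lemma A.1.** *Let $g$ be admissible and non-constant. There are a sign $\nu\in\{\pm1\}$, a constant $\beta>0$, and a bounded random variable $Z\ge0$ such that*

$$\nu\,\mathbb E\,\Pi_g(Zy)\ge\beta/y\qquad(y\ge1).$$

*The variable $Z$ has a density $p_Z$, and $z\,p_Z(z)$ has total variation at most 2. For $g\in\mathcal P(\Lambda,\varepsilon)$, one can take $\nu=1$ and the same $Z$ and $\beta$ for all $g$. In that case $\mathbb E\,\Pi_g(Zy)\ge0$ for all $y>0$.*

*Proof.* Let $\Xi(\varphi)=\int_0^\varphi\Pi_g$. This function is even, periodic, Lipschitz, zero at $0$, and not identically zero. Its Mellin transform

$$\mathcal M(\alpha)=\int_0^\infty\Xi(\varphi)\,\varphi^{\alpha-2}\,d\varphi$$

is analytic on $0<\operatorname{Re}\alpha<1$. By the identity theorem and uniqueness of the Mellin transform, $\mathcal M(\alpha)\ne0$ for some real $\alpha\in(0,1)$.

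Let $\zeta$ have density $\alpha z^{\alpha-1}$ on $(0,1]$. Integration by parts gives

$$y^\alpha\,\mathbb E\,\Pi_g(\zeta y)=\alpha\int_0^y\Pi_g(\varphi)\varphi^{\alpha-1}d\varphi\ \longrightarrow\ \alpha(1-\alpha)\mathcal M(\alpha)\qquad(y\to\infty).$$

Take $\nu=\operatorname{sign}\mathcal M(\alpha)$ and $Z=y_0\zeta$ with $y_0$ large, and use $y^{-\alpha}\ge1/y$.

For peaked $g$, Proposition 4.1 gives $\Xi\ge0$, so $\beta(g)=\int_0^1\Xi$ is positive. Let $Z$ have density $2(1-z)$ on $[0,1]$. Then

$$\mathbb E\,\Pi_g(Zy)=\frac2{y^2}\int_0^y\Xi\ \ge\ \frac{2\lfloor y\rfloor}{y^2}\,\beta(g).$$

This is nonnegative, and it is at least $\beta(g)/y$ for $y\ge1$. By Helly's selection theorem, $\mathcal P(\Lambda,\varepsilon)$ is compact in $L^1$. The continuous functional $\beta(g)$ therefore has a positive minimum on it. The variation bound is immediate for both densities. ∎

**Lemma A.2.** *Let $\phi$ have compact support and total variation $V$ on $\mathbb R$. Let $\psi$ be 1-periodic with mean zero and $|\psi|\le D$. Then $|\int\phi(x)\psi(xt)\,dx|\le VD/t$.*

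*Proof.* Integrate by parts. The function $x\mapsto\psi(xt)$ has a primitive bounded by $D/t$. ∎

**Lemma A.3.** *Let $0<s_1\le\frac14$ and $0<\gamma\le\frac1{32}$. Suppose that $m$ points lie in $[\frac12,1]$, and that every closed interval of length $2\gamma s_1$ contains at most $ms_1/4$ of them. Then for every $s\ge s_1$, at least $3m/4$ of the points are farther than $\gamma s_1$ from $s\mathbb Z$.*

*Proof.* At most $(\frac12+2\gamma s_1)/s_1+1\le1/s_1$ points of $s\mathbb Z$ lie within $\gamma s_1$ of $[\frac12,1]$. Each is within $\gamma s_1$ of at most $ms_1/4$ of the given points. ∎

**Lemma A.4.** *Consider blocks of weights in $[-1,1]$ that share a fixed Hessian block, and let $g$ be admissible. Suppose their empirical law converges weakly to a law $\pi$ whose one-dimensional marginals have densities. Then their average contributions to $G_g(s)$ and $\mathcal L(s)$ converge to the expectations under $\pi$, uniformly on compact sets of scales.*

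*Proof.* A block's contribution is bounded on such sets. It is jointly continuous in $(x,s)$ unless some $x_i/s$ lies in a fixed countable set, and for each $s$ that event is $\pi$-null. By the portmanteau theorem, the averages evaluated along any sequence of scales tending to $s$ converge to the expectation at $s$. On a compact set this implies uniform convergence. ∎

### A.3 Proof of Theorem 4.2

**Construction.** Take $\nu,\beta,Z$ from Lemma A.1 and put $\rho=1/(400\Lambda)$. In case (a), let $h=s_*Z$. In case (b), let $h=s_*2^{-I}Z$, where $I$ is independent of $Z$, equals $0$ with probability $\frac12$, and is otherwise uniform on $\{1,\dots,N\}$. We will take $c$ small enough that $s_*\le\rho$ and $h\le\rho$.

A block consists of three weights

$$x_1\sim\mathcal U[\rho,2\rho],\qquad x_2=3x_1+h,\qquad x_3\sim\mathcal U[\tfrac12,1],$$

with $x_1,h,x_3$ independent. Its Hessian block has unit diagonal, $H_{12}=H_{21}=-\nu\theta$, and zeros elsewhere. We draw $m$ independent blocks, so $n=3m$. Then $3G_g(s)$ is the average over blocks of

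$$\Gamma(s)=\sum_{i=1}^3\big(H(\hat x-x)\big)_i\,j(x_it).$$

**Step 1: scales $s\le\min\{s_*,1/(4Q)\}$.** The weight $x_3$ is clipped and contributes $(Qs-x_3)Q\le-Q/4$. For $i=1,2$, we have $|\hat x_i-x_i|\le x_i\le7\rho$ and $|j(x_it)|\le\frac32\Lambda Q$. These two weights therefore contribute at most $42\rho\Lambda Q\le Q/8$. Hence $G_g(s)\le-Q/24\le-s$ for every sample.

**Step 2: the expected gradient for $1/(4Q)\le s\le s_*$.** Now $x_1$ and $x_2$ are not clipped. If $x_3$ is clipped, its contribution is negative. For unclipped weights, $\hat x_i-x_i=se_i$ and $j(x_it)=e_i+x_it(1-g_i)$, where $e_i=e(x_it)$ and $g_i=g(x_it)$. Thus $\Gamma(s)\le2s+F(t)$, with

$$F(t)=\sum_{i=1}^3\chi_i\,x_ie_i(1-g_i)-\nu\theta\big[x_2e_1(1-g_2)+x_1e_2(1-g_1)\big]$$

and $\chi_i=\mathbf 1\{x_it<Q+\frac12\}$.

Condition on $h$. The function $e(1-g)$ is odd almost everywhere and periodic, so it has mean zero. By Lemma A.2, each of the first three terms has expectation $O(\Lambda s)$. Applied to the bracket, after subtracting the means of its periodic factors, the same lemma gives the conditional expectation

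$$(3\,\mathbb Ex_1+h)\,\psi_1(ht)+\mathbb Ex_1\,\psi_2(ht)+O(\Lambda s)=\tfrac32\rho\,\Pi_g(ht)+h\,\psi_1(ht)+O(\Lambda s).$$

The function $\psi_1$ has mean zero. If $p_h$ is the density of $h$, then $z\,p_h(z)$ has variation at most 2, because rescaling and mixing preserve this bound. Lemma A.2 gives $\mathbb E[h\,\psi_1(ht)]=O(\Lambda s)$. Therefore, for some $K=O(\Lambda)$,

$$\mathbb EF(t)\le Ks-\tfrac32\rho\,\theta A(t),\qquad A(t)=\nu\,\mathbb E\,\Pi_g(ht). \tag{8}$$

Put $y=s_*t\in[1,2^{N+1})$. In case (a), Lemma A.1 gives $A(t)\ge\beta/y$. In case (b), every value of $I$ contributes a nonnegative amount. The value $I=0$ contributes at least $\beta/(2y)$, and the value $I=\lfloor\log_2y\rfloor$ contributes at least $\beta/(4N)$. Hence $A(t)\ge\beta/(4y)+\beta/(8N)$.

Since $\theta/y=s/c$, choosing $c$ so that $3\rho\beta/(8c)\ge K+6$ yields

$$2s+\mathbb EF(t)\le-4s-\Delta, \tag{9}$$

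where $\Delta=0$ in case (a) and $\Delta=3\rho\beta\theta/(16N)$ in case (b).

**Step 3: a finite sample.** On $[0,1)$, write $1-g$ as a difference of two nonnegative nondecreasing functions, with bounds depending only on $\mathcal G$. Each is an integral of indicators of its level sets. So $F$ is a signed mixture, of total mass $O_{\mathcal G}(1)$, of functions

$$\phi=x\,e(x't)\,\mathbf 1\{xt<Q+\tfrac12\}\,\mathbf 1\{\{xt\}\in J\}.$$

Here $x,x'$ are coordinates of the block, $J$ is $[a,1)$ or $(a,1)$, and $|\phi|\le\frac12$.

Fix a block and let $t\le4Q$. Whether $\phi>z$ is determined by the signs of $O(Q)$ affine functions of $(t,a,z)$. These are $z$ and, for integers $0\le l\le4Q$,

$$xt-l,\quad xt-l-a,\quad xt-l-\tfrac12,\quad x't-l-\tfrac12,\quad x(l-x't)-z .$$

Counting the faces of a hyperplane arrangement in $\mathbb R^3$, the sets $\{\phi>z\}$ have shatter coefficient $S_m=O((mQ)^3)$.

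The Vapnik–Chervonenkis inequality [16, Theorem 3.1] bounds the expected uniform deviation of empirical probabilities by $2\sqrt{\log(2S_m)/m}$. Integrate over $z$ and over the mixture, and apply Markov's inequality. With probability at least $\frac23$, the sample mean $\bar F$ satisfies

$$\sup_{g\in\mathcal G,\ t\le4Q}|\bar F(t)-\mathbb EF(t)|=O_{\mathcal G}\Big(\sqrt{\log(mQ)/m}\Big).$$

In case (a), take $m$ large enough that this is at most $1/(4Q)\le s$. In case (b), the range in Step 2 is empty unless $\log(1/\theta)=O(N)$. A sufficiently large constant multiple of $N^3/\theta^2$ blocks then makes the deviation at most $\Delta$. In both cases (9) gives $3G_g(s)\le-3s$, which proves (5).

**Step 4: the loss.** The Dvoretzky–Kiefer–Wolfowitz inequality [17] says that an empirical distribution function has uniform error above $\epsilon$ with probability at most $2\exp(-2m\epsilon^2)$. Take $m$ to be at least a large constant times $s_*^{-2}$. With probability at least $\frac23$, the weights $x_3$ then satisfy the hypothesis of Lemma A.3 with $s_1=s_*/2$ and $\gamma=\frac1{32}$.

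These weights are uncoupled, and the rest of the loss is nonnegative. For all $s\ge s_*/2$, we obtain

$$\mathcal L(s)\ge\tfrac12\cdot\tfrac13\cdot\tfrac34\,(s_*/64)^2 .$$

The events of Steps 3 and 4 hold together with positive probability, so the required instance exists. ∎

### A.4 Proof of Corollary 4.3

While $s_k\le s_*$, inequality (5) gives $s_{k+1}\ge(1+\eta_k)s_k$. Hence some iterate exceeds $s_*$. By (2), a step from above $s_*$ cannot land below $s_*/2$. A step from $[s_*/2,s_*]$ does not decrease the scale. All later iterates are therefore at least $s_*/2$, and (6) applies. The last inequality follows from $\mathcal L(1/Q)\le1/(4Q^2)$. ∎

### A.5 Proof of Corollary 4.4

Let $p\ge p_0>0$ on $[0,1]$, and let $\pi$ be the law of $(x_1,x_2)$ in case (a) of Appendix A.3. Its marginal densities are at most $1/\rho$. Put $\omega=p_0\rho/4$.

Divide $[0,1]$ into $\ell$ equal cells. Almost surely, for large $n$, each cell contains at least $np_0/(2\ell)$ weights. This is enough to select disjoint ordered pairs of weights, with $\lfloor\omega n\,\pi(J\times J')\rfloor$ pairs in each product of cells $J\times J'$. Let $\ell\to\infty$ slowly. There are then $(\omega+o(1))n$ pairs, and their empirical law converges weakly to $\pi$. Let $H$ have unit diagonal and entries $-\nu\theta$ on the selected pairs.

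By Lemma A.4, $G_g$ converges uniformly on $[1/Q,s_*]$. We bound its limit as in Step 2:

- The term $s\langle He,e\rangle$ is at most $s/2$.
- The remaining diagonal terms give $\int xp(x)\,e(xt)(1-g(xt))\,dx$, which is $O_{g,p}(s)$ by Lemma A.2.
- The cross terms give at most $O(\Lambda s)-\frac32\omega\rho\,\theta A(t)$, and $\theta A(t)\ge\beta s/c$.

For small $c$ the limit is at most $-2s$. Hence $G_g(s)\le-s$ on $[1/Q,s_*]$ for large $n$.

For large $\ell$, the weights in $[\frac12,1]$ are uncoupled. They form a fraction at least $p_0/4$ of all weights and have a bounded conditional density. By the Glivenko–Cantelli theorem, they eventually satisfy Lemma A.3 with $s_1=s_*/2$ and some $\gamma$ depending only on $p$. This proves (6). ∎

## B Proofs of the Convergence Analysis

### B.1 A Barrier Against Inflation

Define $U(s)=\frac1n\sum_i\min\{w_i^2,s^2\}$. This function is continuous, nondecreasing, and constant for $s\ge1$. For $s\ge1/Q$,

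$$\mathcal L(s)\le\|\hat w(s)-w\|^2\le U(s).$$

For $u,v>0$, put

$$D(u)=e(u)\big(r(u)-ug(u)\big),\qquad S(v)=\int_v^\infty D(u)\,u^{-3}\,du .$$

**Lemma B.1.** *Let $g$ be admissible. Then $|S(v)|\le v^{-2}$, and there is $R=R(\Lambda)\ge2$ such that*

$$\int_v^{Rv}uS(u)\,du\ge\min\{1,v^2\}\qquad(v>0).$$

*Proof.* Define

$$P(u)=-\int_0^ue\,g=\int_0^{|e(u)|}xg(x)\,dx,\qquad \Phi(v)=v^2\int_v^\infty P(u)u^{-3}du .$$

Since $\int_0^{1/2}g\le\frac12$,

$$0\le P(u)\le\min\{\tfrac14,\tfrac u2,\tfrac{\Lambda u^2}2\},\qquad 0\le\Phi(v)\le\min\{\tfrac18,\tfrac v2\}.$$

The function $e^2$ is Lipschitz with derivative $-2e$, so $(e^2/2u^2)'=-e\,r/u^3$. Integrating the other term of $D$ by parts gives

$$v^2S(v)=\tfrac12e(v)^2-P(v)+2\Phi(v).$$

This proves the first claim. It also gives $uS(u)=e(u)^2/(2u)+\Phi'(u)$, so

$$\int_v^{Rv}uS(u)\,du=\int_v^{Rv}\frac{e(u)^2}{2u}\,du+\Phi(Rv)-\Phi(v). \tag{10}$$

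We distinguish three cases.

- If $v\ge\frac1{16}$, the integral on the right is $\frac1{24}\log R+O(1)$ uniformly in $v$, because $e^2$ is periodic with mean $\frac1{12}$. So (10) is at least 1 for large $R$.
- If $v<\frac1{16}$ and $Rv\ge\frac12$, then (10) is at least $\frac14(\frac14-v^2)-\frac1{32}\ge v^2$.
- If $Rv<\frac12$, the integral on the right equals $v^2(R^2-1)/4$. Also $\Phi(Rv)-\Phi(v)\ge-v^2\int_v^{Rv}Pu^{-3}\,du\ge-\frac\Lambda2v^2\log R$. So (10) is at least $v^2$ for large $R$. ∎

**Lemma B.2.** *Consider a $\theta$-instance and an admissible $g$. If $\bar s\ge1/Q$ and $G_g\le0$ almost everywhere on $[1/Q,\bar s]$, then*

$$U(\bar s)\le R^2\max\{Q^{-2},\ R^4\Lambda^2\theta^2\}.$$

*Proof.* We may assume $\bar s\le1$. Put $\tau=1/\bar s$, $U=U(\bar s)$, and $b=\min\{Q,\,1/(R^2\Lambda\theta)\}$, with $b=Q$ if $\theta=0$. We must show $U\le R^2/b^2$. If $b\le R\tau$, this follows from $U\le\tau^{-2}$. So assume $b>R\tau$.

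For $t\in[\tau,b]$ no weight is clipped. Write $e=e(wt)$ and $j=j(wt)$. Then $\|e\|\le t\sqrt U$. Since $|w_i|\le1\le\tau$, we also have $\|j\|\le\Lambda t\|w\|\le\Lambda t\tau\sqrt U$. For almost every such $t$, the hypothesis gives $\langle He,j\rangle\le0$, and hence

$$t^{-3}\langle e,j\rangle\le t^{-3}\,\theta\,\|e\|\,\|j\|\le\theta\Lambda U .$$

Integrate over $[a,b]$, where $a\in[\tau,R\tau]$. The product $e(u)(r(u)-ug(u))$ is even almost everywhere, so

$$\frac1n\sum_{i:\,w_i\ne0}w_i^2\big[S(|w_i|a)-S(|w_i|b)\big]\le\theta\Lambda bU\le U/R^2 .$$

Now average over $a$ with density $2a/((R^2-1)\tau^2)$. By Lemma B.1, the average of $w_i^2S(|w_i|a)$ is at least $2R^{-2}\min\{w_i^2,\tau^{-2}\}$, while $w_i^2S(|w_i|b)\le b^{-2}$. Thus $2U/R^2-b^{-2}\le U/R^2$, as required. ∎

### B.2 Proof of Theorem 5.1

**Upper bounds.** For STE, $G_g(s)=2\mathcal L(s)/s\ge0$ on $[1/Q,\infty)$. The iterates stay at $1/Q$, where the loss is at most $1/(4Q^2)$.

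For a general admissible $g$, let $\bar s$ be the supremum of those $s\ge1/Q$ for which $G_g\le0$ almost everywhere on $[1/Q,s]$. If $\bar s=\infty$, Lemma B.2 bounds the loss at every scale $s\ge1/Q$.

Otherwise fix $\gamma>0$. Then $G_g>0$ on a subset of $(\bar s,\bar s+\gamma)$ of positive measure. Since $G_g$ is continuous outside a countable set, it is positive on some interval $[a_1,a_2]\subset(\bar s,\bar s+\gamma)$ with $a_1<a_2$. If $\eta\Lambda\le a_2-a_1$, then (2) shows that no iterate exceeds $a_2$. So $\mathcal L(s_k)\le U(\bar s+\gamma)$ for all $k$. Let $\gamma\to0$ and apply Lemma B.2.

**Lower bounds.** Take $H=I$ and sufficiently many equally spaced weights in $[\frac12,1]$. Lemma A.3 with $s_1=1/(4Q)$ and $\gamma=\frac1{32}$ gives $\mathcal L(s)=\Omega(4^{-N})$ for all $s\ge1/Q$. This bound holds for every surrogate.

Now let $g$ be non-constant and take $c$ from Theorem 4.2. If $c\theta\ge1/Q$, Corollary 4.3 gives $\mathcal E_g\ge c'\theta^2$. If $c\theta<1/Q$, then $\theta^2=O_g(4^{-N})$, and the first bound suffices. ∎

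### B.3 Proof of Proposition 5.2

No weight is clipped on $\{\mathbf s\ge\mathbf s^\circ\}$. The STE gradient $\mathbf G$ therefore has entries $G_i=\nabla_{(i)}L(\hat w)\cdot e(w^{(i)}/s_i)$, and $\|\mathbf G\|_2\le G_L/2$. Put $v^{(i)}=w^{(i)}+s_i^\circ\,e(w^{(i)}/s_i)$. By convexity,

$$\mathbf G\cdot(\mathbf s-\mathbf s^\circ)=\nabla L(\hat w)\cdot(\hat w-v)\ge L(\hat w)-L(v)\ge\mathcal L(\mathbf s)-L^\circ .$$

The rest is the standard regret argument [18]. Projection is nonexpansive, so

$$\|\mathbf s_{k+1}-\mathbf s^\circ\|_2^2\le\|\mathbf s_k-\mathbf s^\circ\|_2^2-2\eta\big(\mathcal L(\mathbf s_k)-L^\circ\big)+\eta^2G_L^2/4 .$$

Summing over $k<K$ gives the claim. ∎

### B.4 Proof of Proposition 5.3

By (1) and the hypotheses, $g(u)\to0$ as $u\to0$. Hence $\hat r(u)/u\to0$. Each smoothed weight $s\operatorname{clamp}(\hat r(w/s),-Q-1,Q)$ therefore tends to zero as $s\to\infty$. Because of the clamp, it also tends to zero as $s\to0$.

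So $\mathcal L_{\rm sm}$ extends continuously to $[0,\infty]^d$, and replacing a coordinate $0$ by $\infty$ does not change its value. Its maximum $\mathcal L_{\max}$ is thus attained at a point of $(0,\infty]^d$. Replace the infinite coordinates of this point by $k$, and call the result $\mathbf s^{(k)}$. Then $\mathcal L_{\rm sm}(\mathbf s^{(k)})\to\mathcal L_{\max}$, and balls of a fixed radius $\varrho_0$ about these points lie in $(0,\infty)^d$.

For $0<\varrho\le\varrho_0$, smoothness gives

$$\varrho\,\|\nabla\mathcal L_{\rm sm}(\mathbf s^{(k)})\|_2\le\mathcal L_{\max}-\mathcal L_{\rm sm}(\mathbf s^{(k)})+M\varrho^2/2 .$$

Letting $k\to\infty$ and then $\varrho\to0$ shows that these gradients tend to zero. The PL inequality now gives $\mathcal L_{\max}\le\inf\mathcal L_{\rm sm}$. ∎

## C Proof of Proposition 6.1

By Lemma A.4, it suffices to estimate expectations with strict slack. Let $\theta=0.8$, $h=\frac1{300}$, $t\in[32,127]$ and $\varphi=ht$. In the notation of Appendix A.3, a pair contributes

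$$\Gamma=s\,e^\top He+\sum_{i=1}^2x_i\,(He)_i\,(1-g_i).$$

The limits of $G_g$ and $\mathcal L$ are $\frac12\mathbb E\Gamma$ and $\frac14s^2\,\mathbb E[e^\top He]$. We expand $e^\top He$ and $(He)_i(1-g_i)$ in Fourier series in $v=x_1t$.

**Nonzero frequencies.** Let $Y\sim\mathcal U[0,0.05]$ and $\xi\ne0$. Integration by parts gives

$$|\mathbb E\exp(2\pi i\xi Y)|\le\frac1{0.05\pi|\xi|},\qquad |\mathbb E\,Y\exp(2\pi i\xi Y)|\le\frac{0.05}{0.05\pi|\xi|}.$$

Since $(1.6\pi)^4>630$, for each integer $l\neq0$ we have $|\mathbb E\exp(2\pi il\,x_1t)|\le l^{-4}/630$. Inserting a factor $x_1$ or $x_2$ multiplies this bound by at most $0.33$ or $1$, respectively.

Each Fourier coefficient of $(He)_i(1-g_i)$ has modulus at most $0.9\,\|1-g\|_{L^2}=0.9/\sqrt5$. Also $\sum_{l\ne0}l^{-4}<2.17$. The nonzero frequencies of the sum in $\Gamma$ therefore contribute at most

$$1.33\cdot\frac{0.9}{\sqrt5}\cdot\frac{2.17}{630}<0.0019 .$$

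**The quadratic term.** Using $3T\sigma=\sigma$,

$$\int_0^1e(v)e(3v+\varphi)\,dv=\tfrac13\int_0^1\sigma(x)\sigma(x+\varphi)\,dx=\tfrac16\big(\varphi^2-\varphi+\tfrac16\big)\in\big[-\tfrac1{72},\tfrac1{36}\big].$$

The mean of $e^\top He$ over $v$ thus lies in $[\frac{11}{90},\frac{17}{90}]$. This function is nonnegative, so its Fourier coefficients are bounded by its mean. The nonzero frequencies cause a relative error of at most $2.17/630$, which gives

$$0.121\le\mathbb E[e^\top He]\le0.19. \tag{11}$$

**The drift.** Here $\kappa(x)=\frac32-6x^2$ on $[-\frac12,\frac12]$, and $T\kappa-1=(\kappa-1)/9$. By (4), $\Pi_g(\varphi)=\frac49\varphi(1-4\varphi^2)$ on $[0,\frac12]$. This function is concave and exceeds $0.045$ at both $\varphi=\frac{32}{300}$ and $\varphi=\frac{127}{300}$. By (7), $\psi_1\ge0$ on $[0,\frac12]$. Since $\mathbb Ex_1=0.23$, the zero frequency of the sum in $\Gamma$ contributes

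$$-\theta\big[0.23\,\Pi_g(\varphi)+h\,\psi_1(\varphi)\big]\le-0.00828 .$$

Combining the three estimates,

$$\mathbb E\Gamma\le\frac{0.19}{32}+0.0019-0.00828<-4\cdot10^{-4}.$$

By (11), the limiting ratio $\mathcal L(\frac1{32})/\mathcal L(\frac1{127})$ is at least $(127/32)^2\cdot0.121/0.19>10$. ∎

## D Limitations

The lower bounds are worst-case statements, with a Hessian matched to the weights and a width that may grow with $N$. We do not establish inflation at two to four bits, so the results do not conflict with the experiments of [1]. The upper bound for non-constant surrogates covers one scale and vanishing step sizes. The STE guarantees use a projection that prevents clipping. Capping the scale from above, or rejecting steps that increase the true loss, gives a different algorithm to which the lower bound does not apply.
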